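# A sharp small-noise solution to the nonlinear robust filtering game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the small-noise value of minimax filtering for nonlinear state-space models whose sensors, and possibly dynamics, are uncertain in relative entropy. It is the value of the linearized game with one modification: the Lagrange multipliers must be achievable by a global nonlinear $H_\infty$ observer. We construct filters that attain it, give least favorable models that can be sampled directly, and obtain the steady-state value for stable plants. In particular, the sigma point approximation of the game is asymptotically exact up to a critical tolerance, beyond which it can understate the error by an arbitrarily large factor.

## 1 Introduction

Nonlinear state estimation is usually carried out with a Gaussian approximation, obtained by linearization, as in the extended Kalman filter (EKF), or by sigma points [1]. When the model is known, small-noise theory supports this practice: under suitable conditions the EKF is asymptotically efficient [2].

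When the model is uncertain, a standard remedy is to minimize the worst mean squared error over a Kullback–Leibler (KL) ambiguity set [3]. Linear Gaussian models lead to Kalman-like filters with inflated covariance [4,5,6], and there is a parallel theory for transport distances, see [7]. For nonlinear models, existing methods replace the game by a surrogate built on a linearization [8,9], on particles [10] or on sigma points [11]. In [11], Yi and Zorzi regard the exact game as intractable. They move the center of the ambiguity set to a Gaussian density and sample the resulting least favorable model by Markov chain Monte Carlo. The method of [9] comes with an upper bound on the true error under Wasserstein ambiguity. None of these works determines the value of the nonlinear game, or its distance from the surrogate.

One might expect this distance to become negligible as the noise level $\sigma$ tends to zero. However, a disturbance of size one costs a divergence of order $\sigma^{-2}$, so nature can afford it with probability of order $\sigma^2$. It then contributes to the mean squared error at the same order as the ordinary noise. The global geometry of the model therefore survives in the limit.

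In this paper we show that it survives through a single object: the set $\Lambda$ of disturbance weights for which a deterministic nonlinear $H_\infty$ observer exists. The limiting value is the dual value of the linearized game with its multipliers restricted to $\Lambda$ (Theorem 1). The result covers every positive tolerance and all nonlinear filters. The optimal filter exists because a local linear filter can be joined to a global $H_\infty$ observer with an arbitrarily small loss of gain.

A second contribution concerns the least favorable model. It mixes a Gaussian perturbation with a rare event on which the sensors report one of finitely many *decoy* records. Both components are state-space models, so no Markov chain sampler is needed. We also find the exact range of validity of the sigma point approximation (Corollary 2) and the steady-state value for stable plants (Theorem 2).

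The closest earlier results concern risk-sensitive criteria. Their KL robustness is studied in [12], and their small-noise limits are deterministic games [13,14]. Fleming and James [15] extract both the $H_2$ and the $H_\infty$ norm of a given nonlinear system from its risk-sensitive index. Those works do not solve the filtering game with a prescribed tolerance. A local asymptotic minimax theorem under KL misspecification is proved in [16], where the bound is that of the limit experiment. Two ideas used here have precedents: a global growth rate bounds the multiplier in Wasserstein robust optimization [17], and local and global observers are united by switching in [18].

Section 2 states the game. Section 3 gives the main theorem and constructs the filter. Section 4 constructs the least favorable model and completes the proof. Section 5 derives explicit solutions, and Section 6 concludes.

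*Notation.* $\|\cdot\|$ is the Euclidean norm, $|P|$ is the determinant of $P$, and $Y_t=(y_0,\dots,y_t)$. Inequalities between vectors are entrywise. For $\lambda\ge0$ we write $\|\zeta\|_\lambda^2=\sum_t\lambda_t\|\zeta_t\|^2$. The constant $C$ may change from line to line and never depends on $\sigma\in(0,1]$.

## 2 Problem Formulation

Consider, for $0\le t\le N$, the nominal model

$$
\begin{aligned}
x_0&=\hat x_0+\Gamma a+\sigma(B_0u_0+H_0w_0),\\
x_t&=f(x_{t-1})+\sigma(B_tu_t+H_tw_t),\qquad t\ge1,\\
y_t&=h(x_t)+\sigma v_t .
\end{aligned}\tag{1}
$$

Here $x_t\in\mathbb R^n$, $y_t\in\mathbb R^m$, and $a,u_t,w_t,v_t$ are independent standard Gaussian vectors. The vector $a\in\mathbb R^d$, with law $\mu$, is the part of the initial uncertainty that does not shrink with $\sigma$. The case $d=0$ describes a well initialized filter. The law of $w_t$ is trusted, while that of $\xi_t=(u_t,v_t)$ is not.

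An *actual model* is a law $Q$ of $(a,w,\xi)$ with three properties. First, $a\sim\mu$. Second, $w_t$ is standard Gaussian and independent of $(a,w_{<t},\xi_{<t})$. Third, the conditional law $q_t$ of $\xi_t$ given $(a,w_{\le t},\xi_{<t})$ satisfies

$$
D_t(Q):=\mathbb E_Q\,\mathrm{KL}\big(q_t\,\|\,\mathcal N(0,I)\big)<\infty .
$$

Let $\mathcal Q$ be the set of such laws and let $D(Q)=(D_0(Q),\dots,D_N(Q))$. Fix a compact convex set $\mathcal C\subset\mathbb R_+^{N+1}$ containing a vector with positive entries, and put

$$
\mathcal B=\{Q\in\mathcal Q:\ D(Q)\le c\text{ for some }c\in\mathcal C\},\qquad \bar c(\lambda)=\max_{c\in\mathcal C}\lambda^\top c .
$$

A singleton $\mathcal C$ prescribes a tolerance at each step, and a simplex prescribes a total tolerance.

Fix a set $\mathcal T$ of estimation times, with minimum $\tau$ and maximum $N$. An *observer* is any family of maps $g=(g_t(Y_t))_{t\in\mathcal T}$ with values in $\mathbb R^n$. A *filter* is a Borel observer. The game is

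$$
V_\sigma=\inf_g\sup_{Q\in\mathcal B}J(Q,g),\qquad J(Q,g)=\frac1{\sigma^2}\,\mathbb E_Q\sum_{t\in\mathcal T}\|x_t-g_t(Y_t)\|^2,\tag{2}
$$

where $g$ ranges over all filters.

**Remark 1.** With $B_t=0$ only the sensors are uncertain, as in [6,11]. With $H_t=0$ and $d=0$ the uncertainty is of the type considered in [5]. Those works bound the divergence for each past record and play a separate game at each step. Here it is bounded in the mean, and nature commits to one model for the whole horizon. The update game of [11] normalizes only the joint density of state and measurement, so nature may also reweight the prior. For a Gaussian prior, that game is exactly (2) with $N=d=0$ and $H_0=0$.

Let $X(a,\omega,\zeta)$ stack the states $x_t$, $t\in\mathcal T$, produced by (1) when $\sigma w=\omega$ and $\sigma\xi=\zeta$. Let $Y(a,\omega,\zeta)$ stack all the outputs. We abbreviate $X(a,\zeta)=X(a,0,\zeta)$ and $\bar X(a)=X(a,0,0)$, and likewise for $Y$. The components of $\bar X,\bar Y$ are $\bar x_t,\bar y_t$. Note that the measurement part of $\zeta$ does not affect $X$ and is simply added to $Y$.

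**Assumption 1.** The functions $f$ and $h$ are $C^1$ with bounded Jacobians. Moreover, $\|a-a'\|\le C\|\bar Y_\tau(a)-\bar Y_\tau(a')\|$ for all $a,a'$.

The second condition is observability of $a$, and is void if $d=0$. By Assumption 1, $X$ and $Y$ are $C^1$ and Lipschitz. Also, $\|Y_\tau-\bar Y_\tau(\cdot)\|$ has a minimizer $\hat a=\hat a(Y_\tau)$, and

$$
\|\hat a-a\|\le C\|Y_\tau-\bar Y_\tau(a)\|\quad\text{for all }a .\tag{3}
$$

**Definition 1.** $\Lambda$ is the set of $\lambda\in\mathbb R_+^{N+1}$ for which some observer $g$ satisfies the $H_\infty$ inequality

$$
\|X(a,\zeta)-g(Y(a,\zeta))\|\le\|\zeta\|_\lambda\quad\text{for all }a,\zeta .\tag{4}
$$

$\Lambda^\circ$ is the set of $\lambda$ such that $\lambda>\lambda'$ for some $\lambda'\in\Lambda$.

By (3), the observer $\bar X(\hat a)$ shows that $\Lambda$ contains every $\lambda$ with large enough entries.

We use two standard facts.

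- The entropy inequality [19] states that $\mathbb E_q\varphi\le\mathrm{KL}(q\|p)+\ln\mathbb E_pe^\varphi$ for $\varphi\ge0$, with equality for $q\propto pe^\varphi$. It gives $\mathbb E_Q\|\xi_t\|^2\le C(1+D_t(Q))$.
- Suppose $Q$ is generated with the help of a random label. By convexity, $D_t(Q)$ is at most the mean of the divergences given the label. Revealing the label to the filter can only lower the error.

## 3 Safeguarded robust filtering

We first describe the linearized game. Jacobians are taken at $(a,0,0)$, and those with respect to $\omega,\zeta$ are written $\partial_w,\partial_\xi$. A matrix $L$ is *causal* if $Y\mapsto LY$ is an observer. Let

$$
\mathcal L(a)=\{L\text{ causal}:\ L\,\partial_aY=\partial_aX\}.
$$

By Assumption 1, $\partial_aY$ has a left inverse $(\partial_aY)^\dagger$ that reads only $y_0,\dots,y_\tau$ and is bounded and continuous in $a$. Hence $\partial_aX(\partial_aY)^\dagger\in\mathcal L(a)$. The linearized error of a gain $L$ is

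$$
e_L=(\partial_wX-L\partial_wY)w+(\partial_\xi X-L\partial_\xi Y)\xi=:\sum_{t=0}^N(F_tw_t+G_t\xi_t).
$$

Write $G=[G_0\ \cdots\ G_N]$, and note that $-L$ is a submatrix of $G$. For $\lambda>0$ define

$$
S_t=I-\sum_{s=t}^N\frac{G_sG_s^\top}{\lambda_s},\qquad
\Phi(a,L,\lambda)=\sum_{t=0}^N\Big[\lambda_t\ln\frac{|S_{t+1}|}{|S_t|}+\operatorname{tr}\big(F_t^\top S_t^{-1}F_t\big)\Big],
$$

with $S_{N+1}=I$, and with $\Phi=\infty$ unless $S_0>0$. The condition $S_0>0$ means that $\|G\zeta\|<\|\zeta\|_\lambda$ for $\zeta\ne0$. Finally, let

$$
W(a,\lambda)=\inf_{L\in\mathcal L(a)}\Phi(a,L,\lambda).
$$

**Theorem 1.** *Under Assumption 1,*

$$
\lim_{\sigma\to0}V_\sigma=V_0:=\inf_{\lambda\in\Lambda^\circ}\Big\{2\bar c(\lambda)+\int W(a,\lambda)\,d\mu(a)\Big\}<\infty .\tag{5}
$$

*The max–min value $\sup_{Q\in\mathcal B}\inf_gJ(Q,g)$ has the same limit. The filters of Algorithm 1 and the models of Algorithm 2 approach $V_0$ arbitrarily closely as $\sigma\to0$.*

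We denote by $V_{\rm lin}$ the infimum in (5) over all $\lambda>0$. It is the dual value of the linearized game. The gain $\partial_aX(\partial_aY)^\dagger$ makes $W$ bounded in $a$ for large $\lambda$, so $V_0$ is finite. We prove the upper bound in this section and the lower bound in Section 4.

For a Borel function $\ell(w,\xi)\ge0$, let $R_\lambda(\ell)$ be obtained by eliminating $\xi_N,w_N,\dots,\xi_0,w_0$ in this order. We eliminate $\xi_t$ by $\ell\mapsto2\lambda_t\ln\mathbb E\exp(\ell/2\lambda_t)$ and $w_t$ by $\ell\mapsto\mathbb E\ell$, where each expectation is standard Gaussian in that variable. Repeated use of the entropy inequality gives

$$
\mathbb E_Q\,\ell(a,w,\xi)\le\int R_\lambda(\ell(a,\cdot))\,d\mu+2\lambda^\top D(Q),\qquad Q\in\mathcal Q,\tag{6}
$$

with equality when every $q_t$ is the corresponding exponentially tilted law.

A *Gaussian strategy* is a centered nondegenerate Gaussian law $z$ of $(w,\xi)$ such that $\mu\otimes z\in\mathcal Q$. We write $D(z)$ for its divergences, and

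$$
M(a,z)=\min_{L\in\mathcal L(a)}\mathbb E_z\|e_L\|^2 .
$$

This minimizes a strictly convex quadratic under linear constraints of constant rank, with data continuous in $a$. Thus $M(\cdot,z)$ is continuous. It is also bounded, as the gain $\partial_aX(\partial_aY)^\dagger$ shows.

**Lemma 1.** *Let $\lambda>0$.*

*(i) If $S_0>0$, then*

$$
\Phi(a,L,\lambda)=R_\lambda(\|e_L\|^2)=\max_z\big\{\mathbb E_z\|e_L\|^2-2\lambda^\top D(z)\big\}.
$$

*The maximum is attained by*

$$
q_t=\mathcal N\Big(\lambda_t^{-1}G_t^\top S_t^{-1}e_t,\ \big(I-\lambda_t^{-1}G_t^\top S_{t+1}^{-1}G_t\big)^{-1}\Big),\quad
e_t=e_{t-1}+G_{t-1}\xi_{t-1}+F_tw_t,\tag{7}
$$

*where $e_0=F_0w_0$. Moreover, $\Phi$ is convex in $L$ and nonincreasing in $\lambda$.*

*(ii) $W(a,\lambda)=\sup_z\{M(a,z)-2\lambda^\top D(z)\}$, and strategies of the form (7) suffice in the supremum.*

*Proof.* (i) Completing the square, elimination of $\xi_t$ maps $(e_t+G_t\xi_t)^\top S_{t+1}^{-1}(e_t+G_t\xi_t)$ to

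$$
e_t^\top S_t^{-1}e_t+\lambda_t\ln\big(|S_{t+1}|/|S_t|\big),
$$

and the tilted law is (7). Elimination of $w_t$ adds the trace term. This proves the first equality, and (6) gives the second. The last claims follow from the maximum formula, since the set $\{L:S_0>0\}$ is convex and grows with $\lambda$.

(ii) By (i), the supremum is at most $W$. Suppose first that $W<\infty$. The set $\{L\in\mathcal L(a):S_0>0\}$ is bounded and relatively open. On it $\Phi$ is smooth and

$$
\Phi\ge-(\min_t\lambda_t)\ln|S_0|,\tag{8}
$$

so $\Phi$ diverges at the boundary and has a minimizer $L^\star$. Let $z^\star$ be the strategy (7) for $L^\star$. The convex quadratic $L\mapsto\mathbb E_{z^\star}\|e_L\|^2-2\lambda^\top D(z^\star)$ lies below $\Phi$ and touches it at $L^\star$. It is therefore stationary, and hence minimal, at $L^\star$ on $\mathcal L(a)$. This gives equality.

Suppose now that $W=\infty$. Then

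$$
s_0:=\inf_{L\in\mathcal L(a)}\lambda_{\max}\Big(\sum_tG_tG_t^\top/\lambda_t\Big)\ge1 .
$$

For $s>s_0$ the number $W(a,s\lambda)$ is finite, and by (8) it is at least $-(\min_t\lambda_t)\ln(1-s_0/s)$. The supremum at $\lambda$ dominates the supremum at $s\lambda$, which equals $W(a,s\lambda)$. Let $s\downarrow s_0$. ∎

The next lemma is the key to the upper bound. It shows that the global inequality (4) places no restriction on the local behavior of an observer, apart from the corresponding linear inequality.

**Lemma 2.** *Let $\lambda\in\Lambda$ with $\lambda>0$, and let $K\subset\mathbb R^d$ be compact. Let $L(a)\in\mathcal L(a)$ be continuous on $K$, with $\|G(a)\zeta\|\le\|\zeta\|_\lambda$ for all $\zeta$. For every $\eta>0$ there is an observer $g$ such that*

$$
\|X(a,\zeta)-g(Y(a,\zeta))\|\le(1+\eta)\|\zeta\|_\lambda\qquad\text{for all }a,\zeta,\tag{9}
$$

$$
g(\bar Y(a)+\Delta)=\bar X(a)+L(a)\Delta+o(\|\Delta\|)\qquad\text{for every }a\in\operatorname{int}K .\tag{10}
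$$

*Proof.* Let $g^0$ satisfy (4). For $t\in\mathcal T$ put $r_t=\|Y_t-\bar Y_t(\hat a)\|$, which is nondecreasing in $t$. When $\hat a\in K$, define the local observer

$$
g^1(Y)=\bar X(\hat a)+L(\hat a)\big(Y-\bar Y(\hat a)\big).\tag{11}
$$

The record $Y_t$ is produced by $\hat a$ together with a pure measurement disturbance of norm $r_t$. Hence (4) gives $\|g^0_t-\bar x_t(\hat a)\|\le Cr_t$, and so

$$
\|g^1_t-g^0_t\|\le Cr_t .\tag{12}
$$

Now let $Y=Y(a,\zeta)$, $X=X(a,\zeta)$ and $\rho=\|\zeta\|_\lambda$. By (3), $\|\hat a-a\|+r_N\le C\rho$. Expand $X$ and $Y$ around $(\hat a,0)$. The terms in $a-\hat a$ cancel because $L(\hat a)\in\mathcal L(\hat a)$, and we obtain

$$
X-g^1(Y)=G(\hat a)\zeta+o(\rho),
$$

uniformly over $\hat a\in K$. Thus, given $\epsilon\in(0,1)$, there is $\delta_0>0$ such that $\|X-g^1(Y)\|\le(1+\epsilon)\rho$ whenever $\hat a\in K$ and $\rho\le\delta_0$.

For $0<\delta\le\epsilon\delta_0$, let $g^\delta_t=g^1_t$ if $\hat a\in K$ and $r_t\le\delta$, and let $g^\delta_t=g^0_t$ otherwise. By (12), $\|g^\delta-g^0\|\le C\min(\delta,r_N)$. We bound $\|X-g^\delta(Y)\|$ in four cases, with constants independent of $\epsilon$.

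- If $\hat a\notin K$, it is at most $\rho$.
- If $\rho>\delta_0$ or $r_N\ge\delta/\epsilon$, then $\delta\le C\epsilon\rho$, so it is at most $(1+C\epsilon)\rho$.
- If $\hat a\in K$, $\rho\le\delta_0$ and $r_N\le\delta$, then $g^\delta=g^1$, so it is at most $(1+\epsilon)\rho$.
- Otherwise $\delta<r_N<\delta/\epsilon$, and it is at most $C\rho$.

Let $g$ be the average of the observers $g^{\delta_j}$, where $\delta_j=\epsilon^j\delta_0$ and $1\le j\le\lceil1/\epsilon\rceil$. The intervals $(\delta_j,\delta_j/\epsilon)$ are disjoint, so the last case occurs for at most one $j$. Hence $\|X-g(Y)\|\le(1+C\epsilon)\rho$, which gives (9) for small $\epsilon$.

Finally, $g=g^1$ near $\bar Y(a)$ if $a\in\operatorname{int}K$. Then (10) follows from (11), (3), the continuity of $L$ and the identity $L\,\partial_aY=\partial_aX$. ∎

> **Algorithm 1** (safeguarded filter at time $t$)
> 1. Round every entry of $Y_t$ to the grid $\sigma^2\mathbb Z$.
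> 2. Compute $\hat a$ and the residual $r_t$.
> 3. If $\hat a\in K$, let $\chi$ be the fraction of the thresholds $\delta_j$ that are at least $r_t$. Otherwise let $\chi=0$.
> 4. Return $\chi g^1_t+(1-\chi)g^0_t$.

The rounding only serves to make the observer Borel.

**Proposition 1.** *Let $\lambda\in\Lambda$ with $\lambda>0$ and $\int W(a,\lambda)d\mu<\infty$, and let $\epsilon>0$. Algorithm 1 can be tuned so that its filters $g^\sigma$ satisfy*

$$
\limsup_{\sigma\to0}\ \sup_{Q\in\mathcal Q}\big\{J(Q,g^\sigma)-2(1+\epsilon)\lambda^\top D(Q)\big\}\le\int W(a,\lambda)\,d\mu+\epsilon .
$$

*In particular, $\limsup_{\sigma\to0}V_\sigma\le V_0$.*

*Proof.* If $L_0\in\mathcal L(a_0)$, then $L_0+(\partial_aX-L_0\partial_aY)(\partial_aY)^\dagger$ is a continuous selection of $\mathcal L(a)$ that equals $L_0$ at $a_0$. By Lemma 1(ii), $W(\cdot,\lambda)$ is lower semicontinuous. Hence the set $O=\{a:W(a,\lambda)<\infty\}$, which has full measure, is open. Moreover, each of its points has a neighborhood carrying a continuous gain with $\Phi\le W+\epsilon/2$. By a partition of unity and the convexity of $\Phi$, one continuous gain $L(a)\in\mathcal L(a)$ has this property on all of $O$.

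Take a compact $K\subset O$ and $\eta>0$ with $(1+\eta)^2<1+\epsilon$, and apply Lemma 2. Put $\lambda'=(1+\epsilon)\lambda$ and

$$
\ell_\sigma(a,w,\xi)=\sigma^{-2}\big\|X(a,\sigma w,\sigma\xi)-g^\sigma(Y(a,\sigma w,\sigma\xi))\big\|^2 .
$$

The rounded record equals $Y(a,\zeta)$, where $\zeta$ differs from $\sigma\xi$ only in its measurement part, and by at most $C\sigma(1+\|w\|)$. Also, $X(a,\zeta)$ is within $C\sigma\|w\|$ of $X(a,\sigma w,\sigma\xi)$. So (9) yields

$$
\ell_\sigma\le\beta\|\xi\|_{\lambda'}^2+C(1+\|w\|^2),\tag{13}
$$

where $\beta<1$ and $C$ do not depend on $K$, $a$ or $\sigma$. Since $\beta<1$, the functional $R_{\lambda'}$ takes a finite value $C'$ on the right side of (13).

For $a\in\operatorname{int}K$, (10) gives $\ell_\sigma\to\|e_{L(a)}\|^2$ pointwise. We apply dominated convergence at each elimination step, using (13), and then in $a$. This gives

$$
\limsup_{\sigma\to0}\int R_{\lambda'}(\ell_\sigma)\,d\mu\le\int_{\operatorname{int}K}\Phi(a,L(a),\lambda')\,d\mu+C'\big(1-\mu(\operatorname{int}K)\big).
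$$

Choose $K$ so that the last term is at most $\epsilon/2$. The first claim follows from (6) and the monotonicity of $\Phi$ in $\lambda$. The second follows because $\lambda^\top D(Q)\le\bar c(\lambda)$ on $\mathcal B$. ∎

## 4 Adversarial data generation

The least favorable model has two components. We study them separately and then combine them by duality.

### A. Gaussian perturbations

**Lemma 3.** *Let $z$ be a Gaussian strategy and let $O\subset\mathbb R^d$ be open. Under $\mu\otimes z$,*

$$
\liminf_{\sigma\to0}\ \inf_g\ \sigma^{-2}\,\mathbb E\big[\mathbf 1_O(a)\|X-g(Y)\|^2\big]\ge\int_OM(a,z)\,d\mu .
$$

*Proof.* Fix $\nu>0$. For $\sigma^2\nu<1$, write $a=\bar a+\sigma b$ with $\bar a=(1-\sigma^2\nu)^{1/2}a'$, where $a'\sim\mu$ and $b\sim\mathcal N(0,\nu I)$ are independent. Reveal $a'$ to the filter, and put $\vartheta=(b,w,u)$. We can write

$$
\frac{x_t-\bar x_t(\bar a)}{\sigma}=\phi_\sigma(\vartheta),\qquad\frac{Y_t-\bar Y_t(\bar a)}{\sigma}=\psi_\sigma(\vartheta)+(v_0,\dots,v_t).
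$$

The maps $\phi_\sigma,\psi_\sigma$ converge pointwise to the linear maps given by the Jacobians at $a'$. Let $p$ be the Gaussian density of $(\vartheta,v_0,\dots,v_t)$. Given $a'$, the least normalized error at time $t$ is

$$
\int\ \inf_{\hat\phi\in\mathbb R^n}\int\mathbf 1_O(\bar a+\sigma b)\,\|\phi_\sigma(\vartheta)-\hat\phi\|^2\,p\big(\vartheta,y-\psi_\sigma(\vartheta)\big)\,d\vartheta\,dy .
$$

For $a'\in O$ the indicator tends to one. Fix $y$. Along any sequence $\sigma\to0$, near-minimizers $\hat\phi$ have a subsequence that converges or tends to infinity. Fatou's lemma in $\vartheta$ then shows that the lower limit of the inner infimum is at least its value in the limiting linear Gaussian model.

Apply Fatou's lemma in $y$ and $a'$, and sum over $t\in\mathcal T$. Linear estimators are optimal in the limiting model, so we obtain the lower bound

$$
\int_O\ \min_{L\text{ causal}}\big\{\nu\|\partial_aX-L\partial_aY\|_F^2+\mathbb E_z\|e_L\|^2\big\}\,d\mu ,
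$$

where $\|\cdot\|_F$ is the Frobenius norm. The second term is coercive in $L$, so the minimum increases to $M(a,z)$ as $\nu\to\infty$. Monotone convergence concludes the proof. ∎

A *Gaussian perturbation* is a finite family $\mathcal G=(p_j,O_j,z_j)_j$. Here $p_j\ge0$, the sets $O_j$ are open, the $z_j$ are Gaussian strategies, and $\sum_jp_j\mathbf 1_{O_j}\le1$. Its cost and its error are

$$
D(\mathcal G)=\sum_jp_j\,\mu(O_j)D(z_j),\qquad M(\mathcal G)=\sum_jp_j\int_{O_j}M(a,z_j)\,d\mu .
$$

### B. Decoys

A *decoy* is a finite family $\pi=(\alpha_i,a^i,\zeta^i)_i$ with weights $\alpha_i\ge0$. Put $X^i=X(a^i,\zeta^i)$ and $Y^i=Y(a^i,\zeta^i)$, and define

$$
D_t(\pi)=\tfrac12\sum_i\alpha_i\|\zeta^i_t\|^2,\qquad M(\pi)=\min_g\sum_i\alpha_i\|X^i-g(Y^i)\|^2 .
$$

The error $M(\pi)$ is concave and positively homogeneous in the weights. It is positive when different states are consistent with the same record.

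**Lemma 4.** *If $\lambda\ge0$ and $M(\pi)\le2\lambda^\top D(\pi)$ for every decoy, then $\lambda\in\Lambda$.*

*Proof.* Take finitely many pairs $(a^i,\zeta^i)$. Only finitely many values $g_t(Y^i_t)$ matter, and we may restrict them to a ball containing all the states involved. The function

$$
\sum_i\alpha_i\big(\|X^i-g(Y^i)\|^2-\|\zeta^i\|_\lambda^2\big)
$$

is convex in these values and linear in $\alpha$, which we let range over the unit simplex. Its max–min is at most zero by hypothesis. By the minimax theorem for continuous convex–concave functions on compact convex sets [20], some observer satisfies (4) for all the chosen pairs.

Every record $Y_t$ is produced by $a=0$ and some measurement disturbance. Inequality (4) for that pair confines $g_t(Y_t)$ to a closed ball. The product of these balls, over all $t\in\mathcal T$ and all records, is compact, and each instance of (4) defines a closed subset of it.

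Any finitely many instances can be met within this product. Indeed, adjoin the instances that define the balls of the coordinates involved, solve the enlarged finite system, and put every other coordinate at the center of its ball. By compactness, all instances can be met simultaneously. ∎

### C. Least favorable model

Let $\mathcal O_i$ be the ball of radius $\sigma^{1/d}$ around $a^i$, or the whole space if $d=0$. Let $u^i$ be the process part of $\zeta^i$.

> **Algorithm 2** (adversarial data from $\mathcal G$ and $\pi$)
> 1. Draw $a\sim\mu$.
> 2. Select the decoy label $i$ with probability $\sigma^2\alpha_i\mathbf 1_{\mathcal O_i}(a)/\mu(\mathcal O_i)$.
> 3. If no decoy label was selected, select the Gaussian label $j$ with probability $p_j\mathbf 1_{O_j}(a)$.
> 4. Run (1) forward. Under label $i$, draw $u_t\sim\mathcal N(u^i_t/\sigma,I)$ and $y_t\sim\mathcal N(y^i_t,\sigma^2I)$. Under label $j$, draw the noise from $z_j$. With no label, use the nominal noise.

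The probabilities in Step 2 are $O(\sigma)$, so the algorithm is well defined for small $\sigma$.

**Lemma 5.** *The law $Q^\sigma$ generated by Algorithm 2 belongs to $\mathcal Q$, and*

$$
\limsup_{\sigma\to0}D(Q^\sigma)\le D(\mathcal G)+D(\pi),\qquad\liminf_{\sigma\to0}\ \inf_gJ(Q^\sigma,g)\ge M(\mathcal G)+M(\pi).
$$

*Proof.* The laws of $a$ and $w_t$ are as required. Label $i$ has probability $\sigma^2\alpha_i$. Given this label, the states converge in $L^2$ to those produced by $(a^i,\zeta^i)$. The divergence at time $t$ is therefore

$$
\frac{\|u^i_t\|^2+\mathbb E\|y^i_t-h(x_t)\|^2}{2\sigma^2}=\frac{\|\zeta^i_t\|^2+o(1)}{2\sigma^2}.
$$

Given $a$, label $j$ has probability between $(1-O(\sigma))p_j\mathbf 1_{O_j}(a)$ and $p_j\mathbf 1_{O_j}(a)$. Averaging over the labels proves the first bound.

For the second, reveal which Gaussian label was selected, or else whether some decoy label was. By Lemma 3, the Gaussian labels contribute at least $M(\mathcal G)-o(1)$. Under the decoy labels, $Y$ equals $Y^i$ plus a noise independent of $i$ and of the states. Reveal this noise too. By Jensen's inequality, the decoy labels then contribute at least

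$$
\min_g\sum_i\alpha_i\big\|\mathbb E[X\mid i]-g(Y^i)\big\|^2,
$$

which tends to $M(\pi)$. ∎

*Proof of Theorem 1.* Let $\mathcal K$ be the set of pairs $(k,e)$ such that

$$
k=D(\mathcal G)+D(\pi),\qquad e\le M(\mathcal G)+M(\pi)
$$

for some $\mathcal G$ and $\pi$. This set is convex and contains the origin. Put

$$
V_-=\sup\{e:\ (k,e)\in\mathcal K,\ k<c\text{ for some }c\in\mathcal C\}.
$$

For such pairs, Lemma 5 shows that $Q^\sigma\in\mathcal B$ when $\sigma$ is small. Together with Proposition 1, this gives

$$
V_-\le\liminf_{\sigma\to0}\sup_{Q\in\mathcal B}\inf_gJ(Q,g)\le\limsup_{\sigma\to0}V_\sigma\le V_0 .
$$

It remains to prove that $V_0\le V_-$.

The set $\mathcal K$ is disjoint from the open convex set $\{(k,e):\ k<c\text{ for some }c\in\mathcal C,\ e>V_-\}$. By separation, there is a nonzero pair $(\lambda,\beta)\ge0$ such that

$$
\beta e-2\lambda^\top k\le\beta V_--2\bar c(\lambda)\qquad\text{on }\mathcal K .\tag{14}
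$$

If $\beta=0$, evaluation at the origin gives $\bar c(\lambda)\le0$. This forces $\lambda=0$, which is impossible. We may therefore take $\beta=1$.

Scaling the weights of a decoy to infinity in (14) gives $M(\pi)\le2\lambda^\top D(\pi)$. Hence $\lambda\in\Lambda$ by Lemma 4.

Let $\lambda'>\lambda$. By Lemma 1(ii) and Lindelöf's theorem, $W(\cdot,\lambda')$ is the supremum of countably many continuous functions $M(\cdot,z_j)-2\lambda'^\top D(z_j)$. We may include the nominal strategy among the $z_j$. Keep finitely many of them, cut a large cube of $\mathbb R^d$ into small open cubes, and use on each cube the strategy that is best at its center. By uniform continuity and monotone convergence,

$$
\int W(a,\lambda')\,d\mu\le\sup_{\mathcal G}\big\{M(\mathcal G)-2\lambda'^\top D(\mathcal G)\big\}\le V_--2\bar c(\lambda),
$$

where the last step uses (14). Since $\lambda'\in\Lambda^\circ$, we get $V_0\le V_-+2\bar c(\lambda')-2\bar c(\lambda)$. Let $\lambda'\downarrow\lambda$. ∎

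## 5 Explicit solutions

As in [11], for $P>0$ and $0<\theta<1/\lambda_{\max}(P)$ let

$$
\gamma(P,\theta)=\tfrac12\big(\ln|I-\theta P|+\operatorname{tr}((I-\theta P)^{-1}-I)\big).
$$

This function increases from $0$ to $\infty$ with $\theta$. A direct computation gives

$$
\Psi(\theta):=\frac{2c-\ln|I-\theta P|}{\theta}=\operatorname{tr}(P^{-1}-\theta I)^{-1}+\frac{2(c-\gamma(P,\theta))}{\theta},\qquad
\Psi'(\theta)=\frac{2(\gamma(P,\theta)-c)}{\theta^2}.\tag{15}
$$

### A. Uncertain sensors

When only the sensors are uncertain, $\Lambda$ is determined by pairs of noise-free trajectories.

**Corollary 1.** *Let $B_t=0$ for all $t$. If $d=0$, then $V_0=V_{\rm lin}$ for every tolerance. For any $d$, if $\mathcal T=\{N\}$, then $\Lambda$ consists of the $\lambda\ge0$ such that*

$$
\|\bar x_N(a)-\bar x_N(a')\|^2\le\sum_{t=0}^N\lambda_t\|\bar y_t(a)-\bar y_t(a')\|^2\quad\text{for all }a,a' .\tag{16}
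$$

*Proof.* If $d=0$, then $X(a,\zeta)$ is constant, so $\Lambda=\mathbb R_+^{N+1}$.

For the second claim, (4) forces $g(\bar Y(a'))=\bar x_N(a')$. The same record is produced by $a$ with the measurement disturbance $\bar Y(a')-\bar Y(a)$, which gives (16). Conversely, (16) says that $(\sqrt{\lambda_t}\,\bar y_t(a))_t\mapsto\bar x_N(a)$ is well defined and $1$-Lipschitz. By Kirszbraun's theorem [21], a $1$-Lipschitz map from a subset of a Euclidean space into another extends to the whole space with the same constant. The extension, evaluated at $(\sqrt{\lambda_t}\,y_t)_t$, satisfies (4). ∎

For example, let $N=0$, $x_0=a\in\mathbb R$, $\mathcal C=\{c\}$ and

$$
h(x)=(x,\ \kappa\cos x,\ \kappa\sin x),\qquad\kappa>0 .
$$

This is a coarse range measurement combined with a phase measurement. Taking $a-a'=2\pi$ in (16) shows that $\Lambda=[1,\infty)$. Moreover, $W=-\lambda\ln(1-P/\lambda)$ with $P=1/(1+\kappa^2)$. By (15), $V_0=V_{\rm lin}$ if and only if

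$$
c\le c^\star=\tfrac12\big(\kappa^{-2}-\ln(1+\kappa^{-2})\big),
$$

and $c^\star\le1/(4\kappa^4)$. For $c\ge c^\star$,

$$
V_0=2c+\ln(1+\kappa^{-2}),\qquad V_{\rm lin}=\frac{s_c}{1+\kappa^2},\tag{17}
$$

where $s_c>1$ solves $s-1-\ln s=2c$. For each fixed $c>0$, the ratio $V_0/V_{\rm lin}$ diverges as $\kappa\to\infty$. The optimal decoy is a slip of one cycle.

### B. Validity of the sigma point approximation

From now on let $d=0$, $H_t=0$ and $\mathcal T=\{0,\dots,N\}$, and let each $B_t$ be invertible. Put

$$
\theta^\star_N=\sup\{\theta>0:\ \theta^{-1}(1,\dots,1)\in\Lambda\}.
$$

This is the inverse of the optimal squared gain of a nonlinear $H_\infty$ observer. Let $A_t$ and $C_t$ be the Jacobians of $f$ and $h$ at $\bar x_t$. Starting from $P_0=B_0B_0^\top$, consider

$$
P_{t|t}=(P_t^{-1}+C_t^\top C_t)^{-1},\qquad P_{t+1}=A_t(P_{t|t}^{-1}-\theta I)^{-1}A_t^\top+B_{t+1}B_{t+1}^\top .\tag{18}
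$$

This is the covariance recursion of [11] for the linearized model, with $\theta$ held constant. Set $\omega_t(\theta)=-\theta^{-1}\ln|I-\theta P_{t|t}|$ if $\theta P_{s|s}<I$ for all $s\le t$, and $\omega_t(\theta)=\infty$ otherwise.

**Corollary 2.** *Under the total tolerance $\sum_tD_t\le(N+1)c$,*

$$
V_0=\inf_{0<\theta<\theta^\star_N}\Big\{\frac{2(N+1)c}{\theta}+\sum_{t=0}^N\omega_t(\theta)\Big\}.\tag{19}
$$

*For $N=0$, let $\theta_c$ solve $\gamma(P_{0|0},\theta)=c$. Let $c^\star=\gamma(P_{0|0},\theta_0^\star)$, with $c^\star=\infty$ if $\theta_0^\star\ge1/\lambda_{\max}(P_{0|0})$. Then*

$$
V_0=\operatorname{tr}(P_{0|0}^{-1}-\theta I)^{-1}+\frac2\theta\max(c-c^\star,0),\qquad\theta=\min(\theta_c,\theta^\star_0).\tag{20}
$$

*The value of the sigma point game of [11] is asymptotically exact if and only if $c\le c^\star$. Otherwise its normalized limit is strictly smaller than $V_0$.*

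*Proof.* Here $\bar c(\lambda)=(N+1)c\max_t\lambda_t$. Since $W$ is nonincreasing in $\lambda$, we may take all $\lambda_t$ equal to some $1/\theta$. Such a vector lies in $\Lambda^\circ$ exactly when $\theta<\theta_N^\star$. Moreover,

$$
\Phi=\frac2\theta\ln\mathbb E\exp\big(\theta\|e_L\|^2/2\big).
$$

Minimizing this is the classical risk-sensitive problem [22], and we recall the computation. In the linearized model, weight the law by the exponential of the losses incurred before time $t$. Given $Y_t$, the state is then Gaussian with covariance $P_{t|t}$ and some mean $\hat x_{t|t}$. The loss at time $t$ multiplies the mass by

$$
|I-\theta P_{t|t}|^{-1/2}\exp\Big(\tfrac\theta2(g_t-\hat x_{t|t})^\top(I-\theta P_{t|t})^{-1}(g_t-\hat x_{t|t})\Big),
$$

or by $\infty$ if $\theta P_{t|t}<I$ fails. It leaves the covariance $(P_{t|t}^{-1}-\theta I)^{-1}$. So the linear filter $g_t=\hat x_{t|t}$ is optimal and $W=\sum_t\omega_t(\theta)$. This proves (19), and (20) follows from (15).

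The sigma points lie within $O(\sigma)$ of $\hat x_0$, and their weights reproduce the prior mean and covariance. The sigma point error covariance, divided by $\sigma^2$, therefore tends to $P_{0|0}$. By [11, Section 3], the least favorable error of the approximate game is the trace of the inflated covariance. After normalization it tends to $\operatorname{tr}(P_{0|0}^{-1}-\theta_cI)^{-1}=\Psi(\theta_c)$. Since $\Psi$ is strictly decreasing on $(0,\theta_c)$, this equals $V_0$ if $c\le c^\star$ and is smaller otherwise. ∎

For *every bounded sensor* $h$ we have $\theta_0^\star=1/\lambda_{\max}(P_0)$. Indeed, the constant observer $\hat x_0$ achieves this level. No observer does better, as one sees by fixing the record and sending $x_0$ to infinity along a leading eigenvector of $P_0$.

In particular, a bounded scalar sensor with $P_0=1$ and slope $\kappa$ at $\hat x_0$ has the threshold and the values found in (17). For $\kappa=10$ the threshold is $c^\star\approx2.5\cdot10^{-5}$. At $c=0.03$, the sigma point game gives $0.0137$, whereas the true value is $0.0700$. A linear sensor with the same slope has $V_0=V_{\rm lin}$. Thus no method that inspects $h$ only near the nominal state can determine the value.

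### C. Steady state

Let in addition $B_t=B$ and $\hat x_0=0$. Assume that $\|f(x)\|_*\le\varrho\|x\|_*$ for some norm $\|\cdot\|_*$ and some $\varrho<1$. Let $V_{\sigma,N}$ be the value of (2) under the stepwise tolerance $D_t\le c$, where $c>0$.

The levels $\theta^\star_N$ are nonincreasing in $N$. Their limit $\theta^\star$ is positive, as the observer $g=0$ shows. The recursion (18) is now time-invariant and order preserving, and $P_1\ge P_0$. Hence $\omega_t(\theta)$ is nondecreasing in $t$, with a limit $\omega_\infty(\theta)\in(0,\infty]$. It is also nondecreasing in $\theta$.

**Theorem 2.** *As $\sigma\to0$ and $N\to\infty$, with no relation between the two,*

$$
\frac{V_{\sigma,N}}{N+1}\longrightarrow U(c):=\inf_{0<\theta<\theta^\star}\Big\{\frac{2c}{\theta}+\omega_\infty(\theta)\Big\}.
$$

*Proof.* Constants in this proof do not depend on $N$ or on the block length $T$. Put $b_s=B^{-1}f(x_{s-1})/\sigma$ and $b_0=0$, so that $x_s=\sigma B(u_s+b_s)$. Shifting $u_s$ by a function $b$ of the past adds $\mathbb E[u_s^\top b+\|b\|^2/2]$ to $D_s$.

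*Upper bound.* Fix $T$, $\epsilon>0$, and $\theta<\theta^\star$ with $\omega_\infty(\theta)<\infty$. For small $\sigma$, Proposition 1 gives a $T$-step filter $g^\sigma$ such that

$$
J(Q,g^\sigma)\le T\omega_\infty(\theta)+2\epsilon+\frac{2(1+\epsilon)}\theta\sum_{t<T}D_t(Q)\tag{21}
$$

for every $T$-step model $Q$. For $0\le j<T$, restart this filter at time $0$ and at all times congruent to $j$ modulo $T$.

Conditionally on the past, a block starting at $s$ is a $T$-step model whose first noise is shifted by $b_s$. We complete short blocks with nominal noise. On $\mathcal B$ we have $\mathbb E\|u_s\|^2\le C$, and hence $\mathbb E\|b_s\|^2\le C$ by stability. So each restart adds at most $C$ to the divergence in (21).

Average the $T$ restarted filters. Each $s\ge1$ is a restart time for exactly one $j$, so convexity gives

$$
V_{\sigma,N}\le\Big(\frac{N+1}T+2\Big)\big(T\omega_\infty(\theta)+2\epsilon\big)+\frac{2(1+\epsilon)}\theta(N+1)\Big(c+\frac CT\Big).
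$$

Divide by $N+1$ and take the joint upper limit. Then let $T\to\infty$ and $\epsilon\to0$.

*Lower bound.* Fix $0<c'<c$. Let $TU_T$ be the value (19) for $T$ steps and tolerance $c'$. By Theorem 1, for small $\sigma$ there is a $T$-step model $Q'$ with total divergence at most $Tc'$ and $\inf_gJ(Q',g)\ge(1-\epsilon)TU_T$.

Let $l=\lceil\sqrt T\rceil$. Run independent copies of $Q'$, separated by $l$ nominal steps. The first copy starts at a time uniformly distributed on $\{0,\dots,T+l-1\}$, and the noise is nominal before it. At the first step $s$ of each copy, subtract $b_s$ from $u_s$, so that the copy starts from rest.

Under $Q'$ we have $\sum_t\mathbb E\|u_t\|^2\le CT$. Therefore $\mathbb E\|b_s\|^2\le C(1+T\varrho^{2l})\le C$, and the subtraction costs at most $C\sqrt T$. Averaging over the starting time,

$$
D_t\le\frac{Tc'+C\sqrt T}{T+l}\le c
$$

for all $t$, once $T$ is large. The model thus belongs to $\mathcal B$. Given the starting time, the states and outputs of each copy are independent of all earlier data. Hence

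$$
V_{\sigma,N}\ge\Big(\frac{N+1}{T+l}-2\Big)(1-\epsilon)\,TU_T .
$$

It remains to bound $\liminf_TU_T$. Take $\theta_T$ within $1/T$ of optimality for $U_T$. These numbers are bounded by $1/\lambda_{\max}(P_{0|0})$. Pass to a subsequence that realizes the lower limit and along which $\theta_T\to\bar\theta\le\theta^\star$. If $\bar\theta=0$, the lower limit is infinite. Otherwise, for every $\theta<\bar\theta$, monotonicity gives

$$
\liminf_TU_T\ge\frac{2c'}{\bar\theta}+\omega_\infty(\theta)\ge U(c')-2c'\Big(\frac1\theta-\frac1{\bar\theta}\Big).
$$

Letting $\theta\uparrow\bar\theta$, we obtain $\liminf_TU_T\ge U(c')\ge(c'/c)U(c)$. Finally, let $\epsilon\to0$ and $c'\uparrow c$. ∎

## 6 Conclusion

At small noise, the nonlinear robust filtering game separates into a linear Gaussian game and a deterministic $H_\infty$ feasibility problem, coupled only through the multipliers. An asymptotically optimal filter is a local linear filter safeguarded by a global observer. An asymptotically least favorable model is a Gaussian perturbation mixed with rare decoys. Gaussian surrogates ignore the decoys, and for accurate sensors they can become inconsistent at very small tolerances.

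The results are asymptotic in the noise level, and outside the cases of Section 5 the set $\Lambda$ may be hard to compute. Two questions remain open: the multi-step value when the tolerance is imposed for every past record, and the steady-state value for multistable or chaotic plants.
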